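\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theorembodyfont{\normalfont}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bN}{\mathbb N}
\newcommand{\bC}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}
\title{On the Weight of a Single Periodic Orbit in the Form Factor for the Unitary Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask which periodic orbits of length $t$ carry the form factor of $U(N)$. For all $N$ and $t$ we sum the contributions of all partners of a given orbit in closed form. It follows that the diagonal approximation is valid orbit by orbit, in the $\ell^1$ sense, if and only if $t=o(\sqrt N)$. For $t/N\to\theta\in(0,\infty)$ we resolve the form factor by the number of self-intersections per step. The limit is Lebesgue measure on $[\max(0,\theta-1),\theta]$, whereas the diagonal approximation concentrates at $\theta/2$.
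\end{abstract}

\tableofcontents

\section{Introduction}

The {\em form factor} of the unitary group encodes the pair correlations of the eigenvalues of a Haar distributed matrix $U\in U(N)$. Writing $\av{\cdot}$ for the Haar expectation, it is
\begin{equation}\label{K}
K_N(t):=\frac1N\av{|\tr U^t|^2}=\frac{\min(t,N)}N\qquad(t\in\bN).
\end{equation}

Semiclassical theory expresses the form factor of a chaotic system as a sum over pairs of periodic orbits. Berry \cite{Be} obtained the linear growth in $t$ by pairing each orbit only with itself. The study of the remaining partners began with Sieber and Richter \cite{SR}. In the expansion of M\"uller et al.\ \cite{MH} their contributions cancel to all orders if time reversal symmetry is broken; see \cite{MS} for a recent survey. This cancellation is obtained after summing over the orbits.

Degli Esposti and Knauf \cite{DK} proposed to study such expansions on the group itself. There an {\em orbit} is a tuple $i\in[N]^t$, with $[N]:=\{1,\dots,N\}$ and $i_{t+1}:=i_1$, and
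\[
\tr U^t=\sum_{i\in[N]^t}A_i(U),\qquad A_i(U):=\prod_{j=1}^tU_{i_ji_{j+1}}.
\]
The {\em diagonal approximation} to $K_N(t)$ is
\[
\frac tN\sum_iD(i)\quad\text{with}\quad D(i):=\av{|A_i|^2},
\]
the factor $t$ accounting for cyclic shifts. Assuming a combinatorial conjecture, they proved that it is asymptotically exact for $t/N$ in a certain interval. Berkolaiko \cite{B2} proved this unconditionally for $t/N\in[\varepsilon,1]$.

These theorems compare two totals. We ask whether the totals are produced by the same orbits. The full contribution of the orbit $i$, paired with all of its partners, is its {\em weight}
\[
W(i):=\sum_{i'\in[N]^t}\av{A_i\overline{A_{i'}}}=\av{A_i\,\overline{\tr U^t}},
\qquad\text{so that}\qquad K_N(t)=\frac1N\sum_iW(i).
\]
Is $W(i)$ close to $tD(i)$? If not, which orbits carry the form factor?

The answers are organized as follows. {\bf Sect.~\ref{s2}} fixes notation and recalls facts on hook characters.

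In {\bf Sect.~\ref{s3}} we compute $W(i)$ for all $N$, $t$ and $i$ (Thm.~\ref{exact}). Suppose that $i$ visits $\ell$ different sites, the site $a$ exactly $m_a$ times. Let $1,\mu_2,\dots,\mu_\ell$ be the eigenvalues of the Markov matrix formed by the transition frequencies of $i$. Then
\begin{equation}\label{intro}
W(i)=\frac{\prod_am_a!}{(t-1)!}\int_0^1x^{N-\ell}(1-x)^{t-1}\prod_{j=2}^\ell(x-\mu_j)\,dx .
\end{equation}

In {\bf Sect.~\ref{s4}} we compare $D$ with the uniform distribution on $[N]^t$. In {\bf Sect.~\ref{s5}} we bound $\sum_i|W(i)|$. The weights take both signs, but in {\bf Sect.~\ref{s6}} positivity is restored by grouping the orbits with equal multiplicities $m_a$.

{\bf Sect.~\ref{s7}} contains the two asymptotic results.
\begin{itemize}
\item The orbitwise error
\begin{equation}\label{err}
\cE_N(t):=\sum_i\big|W(i)/t-D(i)\big|
\end{equation}
tends to zero if and only if $t^2/N\to0$. If $t^2/N$ has a positive finite limit, then for a uniformly chosen orbit $W(i)/(tD(i))$ has an explicit limit law. If $t^2/N\to\infty$ and $t\le N$, then $\log\cE_N(t)$ is of exact order $t^2/N$ (Thm.~\ref{orbitwise}).
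\item Let $t/N\to\theta_0\in(0,\infty)$, and resolve the form factor by the number of self-intersections per step. The limit is Lebesgue measure on $[\max(0,\theta_0-1),\theta_0]$, while the diagonal approximation gives a point mass at $\theta_0/2$. The flat law also holds for the phase averaged form factor of a single typical $U$ (Thm.~\ref{flat}).
\end{itemize}
So in the range covered by \cite{DK,B2} the diagonal approximation gets the total right, but attributes it to a set of orbits whose true net contribution tends to zero. The ramp and the plateau in (\ref{K}) both appear as the length of one interval.

Grouping orbits by multiplicities is standard for quantum graphs, where the groups are called degeneracy classes \cite{KS,SS,Ta}. The length scale $\sqrt N$ also occurs in Gutkin and Osipov's count of orbit clusters \cite{GO}. The closest relative of the flat law is the known parametric form factor \cite{SA,Na}, see Remarks \ref{last}. We know of no earlier evaluation of the individual weights $W(i)$. The conjecture of \cite{DK} is not used.

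\section{Generalities on Orbits and Hook Characters}\label{s2}

Throughout we abbreviate
\[
\theta:=t/N,\qquad y:=t^2/N,\qquad\tau:=(1,2,\dots,t)\in S_t .
\]
Expectations other than the Haar expectation are denoted by $\bE$.

The {\em multiplicities} of an orbit $i$ are $m_a:=|\{j\mid i_j=a\}|$, $a\in[N]$. They form the vector $m=m(i)$, and $m!:=\prod_am_a!$. We write $\ell$ for the number of sites with $m_a>0$, and
\[
X:=\big|\{j<l\mid i_j=i_l\}\big|=\sum_a\binom{m_a}2
\]
for the number of {\em self-intersections}. The stabilizer $H_i:=\{\rho\in S_t\mid i\circ\rho=i\}$ has order $m!$.

The {\em transition matrix} of $i$ is the stochastic $\ell\times\ell$ matrix
\[
P_i(a,b):=\big|\{j\in[t]\mid i_j=a,\ i_{j+1}=b\}\big|\big/m_a ,
\]
indexed by the visited sites. Since $1$ is an eigenvalue, we can define $c_j$ and $q_r$ by
\begin{equation}\label{cq}
\det(1-zP_i)=\sum_{j=0}^\ell c_jz^j=(1-z)\sum_{r=0}^{\ell-1}q_rz^r .
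\end{equation}

For $0\le r<t$ let $\chi_r$ be the character of $S_t$ belonging to the hook $(t-r,1^r)$. For $r<\min(t,N)$ let $s_r$ be the corresponding character of $U(N)$. We use the following standard facts, see \cite{FH,Ma}.
\begin{itemize}
\item $\chi_r$ is the character of the $r$-th exterior power of the standard representation. So, with the permutation matrices $[\sigma]e_j:=e_{\sigma(j)}$,
\begin{equation}\label{ext}
(1-z)\sum_{r=0}^{t-1}(-z)^r\chi_r(\sigma)=\det(1-z[\sigma]).
\end{equation}
\item The degree of $s_r$ is $d_r=\binom{t-1}rf_r/t!$, where $\chi_r(e)=\binom{t-1}r$ and
\[
f_r:=\prod_{c=-r}^{t-1-r}(N+c)=\frac{(N+t-r-1)!}{(N-r-1)!}.
\]
\item The Frobenius formula gives
\begin{equation}\label{frob}
\tr U^t=\sum_{r=0}^{\min(t,N)-1}(-1)^rs_r(U).
\end{equation}
By orthonormality this implies (\ref{K}), as in Diaconis and Evans \cite{DE}.
\item By Schur orthogonality, $d_r\av{U^{\otimes t}\,\overline{s_r(U)}}$ is the projection of $(\bC^N)^{\otimes t}$ onto the isotypic component of $s_r$. With $\hat\sigma e_i:=e_{i\circ\sigma^{-1}}$, Schur--Weyl duality therefore gives
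\begin{equation}\label{proj}
\av{U^{\otimes t}\,\overline{s_r(U)}}=\frac1{f_r}\sum_{\sigma\in S_t}\chi_r(\sigma)\,\hat\sigma .
\end{equation}
\end{itemize}

\section{The Sum over All Partners}\label{s3}

We begin by showing that an average over $H_i$ can be moved inside a determinant. Averaging characteristic polynomials through exterior powers is a device familiar from Hall, Puder and Sawin \cite{HPS}.

\begin{lemma}\label{avg}
For every orbit $i$,
\[
\frac1{m!}\sum_{\rho\in H_i}\det(1-z[\rho\tau])=\det(1-zP_i).
\]
\end{lemma}
\pf Let $\rho$ be uniform on $H_i$ and put $\Pi:=\bE[\rho]$. We claim that each minor of $[\rho]$ has the corresponding minor of $\Pi$ as its mean.

Suppose that the minor involves two rows $j\ne l$ with $i_j=i_l$. Replacing $\rho$ by $(j,l)\rho$ changes its sign, so the mean is zero. The minor of $\Pi$ vanishes too, having two equal rows. In the remaining case the rows involved are independent random vectors, and the claim follows by multilinearity.

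Thus $\bE\,\Lambda^r[\rho]=\Lambda^r\Pi$ for all $r$. As $\det(1-zC)=\sum_r(-z)^r\tr\Lambda^rC$, the left hand side of the lemma equals $\det(1-z\Pi[\tau])$.

Let $Y$ be the $t\times\ell$ matrix with entries $Y_{ja}=\delta_{i_j,a}$. Then $\Pi=Y\operatorname{diag}(1/m_a)Y^T$ and $Y^T[\tau]Y\operatorname{diag}(1/m_a)=P_i^T$. The identity $\det(1-CC')=\det(1-C'C)$ finishes the proof.\eop

\begin{theorem}\label{exact}
For all $N,t\in\bN$ and $i\in[N]^t$,
\begin{equation}\label{W}
W(i)=m!\sum_{r=0}^{\ell-1}\frac{q_r}{f_r}
=-\frac{m!}{(t-1)!}\int_0^1x^N(1-x)^{t-2}\det(1-P_i/x)\,dx .
\end{equation}
Equivalently, $W(i)$ is given by (\ref{intro}).
\end{theorem}
\pf $A_i$ is the matrix element of $U^{\otimes t}$ in row $i$ and column $i\circ\tau$. The same element of $\hat\sigma$ is one if $\sigma\in H_i\tau$, and zero otherwise. By (\ref{frob}) and (\ref{proj}),
\[
W(i)=\sum_{r=0}^{\min(t,N)-1}\frac{(-1)^r}{f_r}\sum_{\rho\in H_i}\chi_r(\rho\tau).
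\]
By (\ref{ext}) and Lemma \ref{avg}, $(-1)^r\sum_\rho\chi_r(\rho\tau)$ equals $m!\,q_r$ for $r<\ell$ and vanishes for $r\ge\ell$. Since $\ell\le\min(t,N)$, the first equality follows. The two integral forms result from (\ref{cq}) and
\[
\frac1{f_r}=\frac1{(t-1)!}\int_0^1x^{N-r-1}(1-x)^{t-1}\,dx .
\]
\eop

For $t\ge2$, termwise integration in (\ref{W}) gives
\begin{equation}\label{Wc}
W(i)=-\frac{m!}{t-1}\sum_{j=0}^\ell c_j\prod_{l=1}^{t-1}\frac1{N-j+l}.
\end{equation}

\begin{remarks}
\begin{enumerate}
\item For $i=(1,1,2)$ we have $\det(1-zP_i)=1-z/2-z^2/2$, so $W(i)=3/\big((N^2-1)(N+2)\big)$. For $N=2$ and $i=(1,1,1,2,2,2)$ we have $\mu_2=1/3$ and $W(i)=-1/105$. So weights can be negative.
\item For fixed $i$ and $N\to\infty$ we get $N^tW(i)\to m!\prod_{j\ge2}(1-\mu_j)$. By the matrix tree and BEST theorems, this counts the Euler circuits with marked starting edge in the multigraph formed by the $t$ steps of $i$. Thus (\ref{intro}) is a finite $N$ deformation of the BEST formula.
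\item Similar integrals and sums over hooks occur in the enumeration of products of long cycles \cite{Bo,St}.
\end{enumerate}
\end{remarks}

The determinant can be reduced to the sites where the orbit meets itself. Call $a$ {\em multiple} if $m_a\ge2$, and {\em double} if $m_a=2$. If there are $k\ge1$ multiple sites, the visits to them cut the orbit into {\em links}. Define a $k\times k$ matrix by
\[
\Gamma_i(z)_{ab}:=\frac1{m_a}\sum_{\text{links from $a$ to $b$}}z^{L},
\]
where $L\ge1$ is the number of steps of the link.

\begin{lemma}\label{links}
If $k\ge1$, then $\det(1-zP_i)=\det(1-\Gamma_i(z))$. If $k=0$, then $\det(1-zP_i)=1-z^t$. In both cases $\sum_j|c_j|\le2^{t-\ell+1}$.
\end{lemma}
\pf For $k=0$, $P_i$ is the matrix of a $t$-cycle. For $k\ge1$ the block $P'$ of $P_i$ indexed by the sites with $m_a=1$ is nilpotent, so $\det(1-zP')=1$. Expanding $(1-zP')^{-1}$ as a geometric series shows that the Schur complement of this block in $1-zP_i$ is $1-\Gamma_i(z)$. In each row of $1-\Gamma_i(z)$ the moduli of all coefficients add up to $2$. Hence $\sum_j|c_j|\le2^k$, and $k\le t-\ell$.\eop

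\section{The Diagonal Weights}\label{s4}

Following \cite{B2}, we use the doubly stochastic matrix $M_{ab}:=|U_{ab}|^2$, for which $\sum_iD(i)=\av{\tr M^t}$. Write $M=J+M_0$, with $J$ the orthogonal projection onto the constant vectors. Then $JM_0=M_0J=0$ and $\|M_0\|\le1$. By \cite[Eq.~(21)]{B1},
\begin{equation}\label{berk}
\av{\tr(M_0^TM_0)^2}=\frac{2N^2+6N-8}{(N+1)(N+2)(N+3)}\le\frac2N .
\end{equation}
By H\"older's inequality, $\av{|\tr M_0^t|}\le2/N$ for $t\ge4$. For $N\ge3$ and $t=1,2,3$ the values of $\av{\tr M_0^t}$ are $0$, $\frac1{N+1}$ and $\frac2{(N+1)(N+2)}$, see \cite{ZK,DK}. Thus
\begin{equation}\label{mass}
\Big|\sum_iD(i)-1\Big|\le\frac2N\qquad(N\ge3,\ t\in\bN).
\end{equation}

\begin{proposition}\label{unif}
For $t\le N$ we have $D(i)\ge N^{-t}e^{-2X/N}$. If also $N\ge3$, then
\[
\sum_i|D(i)-N^{-t}|\le 2/N+2\theta^2 .
\]
\end{proposition}
\pf For a partition $\lambda$ of $t$ let $f_\lambda(N):=\prod(N+c)$ and $\kappa_\lambda:=\sum c$, where $c$ runs through the contents of the boxes of $\lambda$. Put $H:=H_i$ and $H':=H_{i\circ\tau}$. Samuel's integration formula (\cite{Sa}, see also \cite[Sect.~2]{DK}) says that
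\[
D(i)=\sum_\lambda\frac{w_\lambda}{f_\lambda(N)},\qquad
w_\lambda:=\frac{\chi_\lambda(e)}{t!}\sum_{\sigma\in H,\,\pi\in H'}\chi_\lambda(\sigma^{-1}\pi).
\]
Here $w_\lambda\ge0$, since it is a positive multiple of the trace of a product of two orthogonal projections.

Let $|\sigma|$ be the number of cycles of $\sigma$. The polynomial identity $N^{|\sigma|}=\sum_\lambda\chi_\lambda(e)f_\lambda(N)\chi_\lambda(\sigma)/t!$ gives $\sum_\lambda w_\lambda f_\lambda(N)=\sum_{\sigma,\pi}N^{|\sigma^{-1}\pi|}$. Comparing the two leading coefficients,
\[
\sum_\lambda w_\lambda=|H\cap H'|,\qquad
\sum_\lambda w_\lambda\kappa_\lambda=|H\cap H'|\cdot\big|\{\text{transpositions in }HH'\}\big| .
\]
If $(j,l)\in HH'$, then exchanging the end points of the steps $(i_j,i_{j+1})$ and $(i_l,i_{l+1})$ preserves the multiset of steps. This forces $i_j=i_l$ or $i_{j+1}=i_{l+1}$. So $HH'$ contains at most $2X$ transpositions. As $0<f_\lambda(N)\le N^te^{\kappa_\lambda/N}$, Jensen's inequality gives the first claim.

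The mean of $X$ over $[N]^t$ is $\binom t2/N$. Hence the positive parts of $N^{-t}-D(i)$ sum to at most $\theta^2$. Together with (\ref{mass}) this gives the second claim.\eop

For $t$ of order $N$, the diagonal weights still give the same number of self-intersections as the uniform distribution.

\begin{proposition}\label{diagX}
If $N\to\infty$ and $\theta\to\theta_0\in(0,\infty)$, then $\sum_iD(i)\psi(X/t)\to\psi(\theta_0/2)$ for all bounded continuous $\psi$.
\end{proposition}
\pf For a unitary $Z=\operatorname{diag}(z_a)$ put $\zeta:=\tr Z/N$. Then
\[
\sum_i|A_i|^2z^{m(i)}=\tr(ZM)^t,\qquad\sum_iN^{-t}z^{m(i)}=\zeta^t .
\]
Let $\delta^2:=1-|\zeta|^2$ and $\beta:=\|M_0\|$, and suppose that $\beta\le1/2$. Relative to $\operatorname{ran}J\oplus\ker J$, the upper left block of $ZM$ is $\zeta$, and the norms of the four blocks are bounded by the entries of
\[
\begin{pmatrix}1&\delta\beta\\ \delta&\beta\end{pmatrix}.
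\]
This matrix has eigenvalues $\lambda_-\in[0,\beta]$ and $\lambda_+\in[1,1+2\delta^2\beta]$.

Expand $\tr(ZM)^t$ into products of blocks. A product involving both subspaces passes through a one-dimensional space, so its trace is bounded by the product of the norms. These terms add up to at most $\lambda_+^t+\lambda_-^t-1-\beta^t\le\lambda_+^t-1$. Therefore
\begin{equation}\label{pert}
|\tr(ZM)^t-\zeta^t|\le N2^{-t}+e^{2t\delta^2\beta}-1 .
\end{equation}

Now fix $u\ge0$ and let $z_a$ have the argument $g_a\sqrt{u/t}$, with independent standard Gaussians $g_a$. Then $t\delta^2\le\frac tN\sum_a|z_a-1|^2\le\frac uN\sum_ag_a^2$ is bounded in probability, while $\beta\to0$ in probability by (\ref{berk}). So the left hand side of (\ref{pert}) tends to zero in probability. It is always at most $2+|\tr M_0^t|$, so it tends to zero in mean.

As $\bE z^m=e^{-u/2-uX/t}$, we obtain $\sum_i(D(i)-N^{-t})e^{-uX/t}\to0$. For uniform $i$, $X$ is a sum of $\binom t2$ pairwise independent indicators of mean $1/N$, so $X/t\to\theta_0/2$ in probability. The continuity theorem for Laplace transforms gives the claim.\eop

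\section{Cancellations between Orbits}\label{s5}

For $t\le N$ the numbers $W(i)/t$ sum to one. We now estimate the sum of their moduli.

\begin{proposition}\label{upper}
For all $N,t\in\bN$ and $n\ge0$,
\[
\frac1t\sum_{i:\ \ell=t-n}|W(i)|\le2\,\frac{(2y)^n}{n!}.
\]
In particular $\frac1t\sum_i|W(i)|\le2e^{2y}$.
\end{proposition}
\pf The $q_r$ are partial sums of the $c_j$, and $f_r$ decreases in $r$. By (\ref{W}) and Lemma \ref{links},
\begin{equation}\label{point}
\frac{|W(i)|}t\le\frac{m!\,2^{n+1}}{f_{\ell-1}}=m!\,2^{n+1}\frac{(N-\ell)!}{(N+n)!}.
\end{equation}
There are $\binom N\ell\binom{t-1}n$ possible vectors $m$, each belonging to $t!/m!$ orbits. So the sum is at most
\[
2^{n+1}\binom{t-1}n\frac{t!}{(t-n)!}\,\frac{N!}{(N+n)!}\le2^{n+1}\frac{t^n}{n!}\,\frac{t^n}{N^n}.
\]
\eop

For a lower bound we exhibit enough orbits for which one term controls the determinant. The constants are not optimized.

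\begin{proposition}\label{lower}
If $t\le N$ and $y\ge2000$, then
\[
\frac1t\sum_i|W(i)|\ge\frac{1.7^{\,k}}{4y}\qquad\text{with}\quad k:=\lfloor y/2000\rfloor .
\]
\end{proposition}
\pf Note that $1\le k\le t/2000$. Call a link {\em short} if its length is at most $\Lambda_1:=\lceil3/\theta\rceil$, and {\em long} if it is at least $\Lambda_2:=\lceil90/\theta\rceil$.

Let $\cF$ be the set of orbits with $k$ double sites and no other multiple sites, such that at each double site one long and one short link begin, and one long and one short link end. For $i\in\cF$ let $s$ be the total length of the short links, so $k\le s\le k\Lambda_1$.

\begin{itemize}
\item {\em The weight of an orbit in $\cF$.} For $0<x\le1$ split $\Gamma_i(1/x)=\Gamma'+\Gamma''$ into the contributions of the long and of the short links. Both are permutation matrices weighted by numbers $x^{-L}/2$. With $C:=(\Gamma')^{-1}(1-\Gamma'')$ and $G(x):=\det(1-C)$,
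\[
2^k\det(1-\Gamma_i(1/x))=\pm x^{s-t}G(x),
\]
where the sign does not depend on $x$. Moreover $\|C\|\le3x^{\Lambda_2-\Lambda_1}\le3x^{86/\theta}$, so $|G|\le4^k$. For $x\le1-\theta/20$ the real matrix $C$ has norm below $0.05$, so there $G(x)\ge0.95^k$.

By Thm.~\ref{exact} and Lemma \ref{links},
\[
|W(i)|=\frac1{(t-1)!}\Big|\int_0^1x^{N-t+s}(1-x)^{t-2}G(x)\,dx\Big| .
\]
The function $x^{N-t+s}(1-x)^{t-2}$ has integral $\frac{(N-t+s)!\,(t-2)!}{(N+s-1)!}$. The proportion of this coming from $x>1-\theta/20$ is at most
\[
\binom{N+s-1}{t-1}\Big(\frac\theta{20}\Big)^{t-1}\le\Big(\frac{e\,t}{10(t-1)}\Big)^{t-1}\le2^{1-t}.
\]
Since $t\ge2000k$, we conclude that
\begin{equation}\label{single}
|W(i)|\ge\frac{0.95^k}{2t}\,\frac{(N-t+s)!}{(N+s-1)!}.
\end{equation}

\item {\em The number of orbits.} Both $\cF$ and $W$ are invariant under cyclic shifts. So $\frac1t\sum_{\cF}|W|=\frac1{2k}\sum_{\cF_0}|W|$, where $\cF_0\subseteq\cF$ consists of the orbits for which $i_1$ is double. An element of $\cF_0$ is uniquely specified by the following data.

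(a) The types of the $2k$ successive links, and the pairing of the $2k$ visits between them. There are $\frac{2k}b\binom{k-1}{b-1}^2$ type sequences with $b$ cyclic runs of each type. The $b$ long-short visits must be paired with the $b$ short-long visits, and the $k-b$ long-long visits with the $k-b$ short-short visits. The number of choices is
\[
\sum_{b=1}^k\frac{2k}b\binom{k-1}{b-1}^2b!\,(k-b)!=2^kk! .
\]

(b) The lengths $L_1,\dots,L_k\in[\Lambda_1]$ of the short links.

(c) The lengths of the long links. As $s+k\Lambda_2\le95k/\theta\le0.05\,t$, the number of choices is $\binom{t-s-k\Lambda_2+k-1}{k-1}\ge(0.95\,t)^{k-1}/(k-1)!$.

(d) The $t-k$ distinct sites, in $N!/(N-t+k)!$ ways.

\item {\em Summation.} We have
\begin{align*}
\frac{N!\,(N-t+s)!}{(N-t+k)!\,(N+s-1)!}
&=\prod_{l=1}^{k-1}\frac1{N+l}\prod_{l=k}^{s-1}\frac{N-t+l+1}{N+l}\\
&\ge(N+k)^{1-k}(1-\theta)^{s-k},
\end{align*}
with $0^0:=1$. The sum of $(1-\theta)^{s-k}$ over the choices (b) is at least $\big((1-e^{-3})/\theta\big)^k\ge(0.95/\theta)^k$. Combining this with (\ref{single}),
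\[
\frac1t\sum_{i\in\cF}|W(i)|\ge\frac{(2\cdot0.95^3)^k}{4t\theta}\Big(\frac N{N+k}\Big)^{k-1}\ge\frac{1.7^{\,k}}{4y}.
\]
\eop
\end{itemize}

\section{Classes of Equal Multiplicities}\label{s6}

We group the orbits by their multiplicities and put
\[
a_m(U):=\sum_{i:\ m(i)=m}A_i(U).
\]
For diagonal unitary $Z$ we have $a_m(ZU)=z^ma_m(U)$. Let $(Tg)(U):=\int g(ZU)\,dZ$ be the average over the diagonal torus. Then
\begin{equation}\label{graph}
\frac1N\,T|\tr U^t|^2=\frac1N\sum_m|a_m(U)|^2 .
\end{equation}
This is the phase averaged form factor of a quantum graph with scattering matrix $U$, cf.\ \cite{KS,SS}.

For $r<\min(t,N)$ let $s_{r,m}(U)$ be the coefficient of $z^m$ in $s_r(ZU)$.

\begin{proposition}\label{class}
The functions $s_{r,m}$ are mutually orthogonal, and
\[
\av{|s_{r,m}|^2}=Q_r(m):=\binom{\ell-1}r\Big/d_r .
\]
Each $Q_r$ is a probability distribution on multiplicity vectors, and
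\[
\sum_{i:\ m(i)=m}W(i)=\av{|a_m|^2}=\sum_{r=0}^{\min(t,N)-1}Q_r(m).
\]
\end{proposition}
\pf $s_{r,m}(U)$ is the trace of the diagonal block, belonging to the weight $m$, of the matrix representing $U$. Schur orthogonality shows that these functions are orthogonal, and that the squared norm is the multiplicity of $m$ divided by $d_r$. This multiplicity counts the semistandard hook tableaux of content $m$. Such a tableau is fixed by the $r$ entries below the corner, which are chosen among the $\ell-1$ non-minimal letters.

By (\ref{frob}), $a_m=\sum_r(-1)^rs_{r,m}$. So the $a_m$ are orthogonal too, and the last formula follows.\eop

To describe $Q_r$ for large $N$, let $\nu_m:=\frac1N\sum_a\delta_{m_a}$ be the empirical distribution of the multiplicities. It lies in the space $\mathcal M$ of probability measures on $\bN_0$, which we equip with the $\ell^1$ distance. For $\max(0,\theta-1)\le\xi\le\theta$ define $\nu_{\theta,\xi}\in\mathcal M$ by
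\[
\sum_{n\ge0}\nu_{\theta,\xi}(n)z^n=\frac{1+(\theta-\xi)(z-1)}{1-\xi(z-1)}.
\]
This is the law of the sum of a Bernoulli variable of mean $\theta-\xi$ and an independent geometric variable of mean $\xi$, that is, of a Fermi and a Bose occupation number. Such factors are familiar from the limits of characters of $U(N)$ found by Vershik and Kerov \cite{VK}. For hooks there is a short direct argument.

\begin{lemma}\label{conc}
Let $\phi:[0,\infty)\times\mathcal M\to\mathbb R$ be bounded and continuous. Put $\phi[m]:=\phi(X/t,\nu_m)$, $\xi_r:=(t-r)/N$ and $\phi_r:=\phi(\xi_r,\nu_{\theta,\xi_r})$. If $N\to\infty$ and $\theta\to\theta_0\in(0,\infty)$, then
\[
\frac1N\sum_{r=0}^{\min(t,N)-1}\sum_mQ_r(m)\,|\phi[m]-\phi_r|^2\to0 .
\]
\end{lemma}
\pf As $\phi$ is bounded, it suffices to show, for each $\varepsilon>0$, that the inner sum tends to zero uniformly in $r\le(1-\varepsilon)\min(t,N)$. By compactness we may consider a sequence of such $r$ with $\xi_r\to\xi$.

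Let $F$ be the indicator of a uniform $r$-subset of $[N]$. Let $B\in\bN_0^N$ be independent of $F$, and uniform among the vectors with sum $t-r$. The law $\tilde Q_r$ of $m=F+B$ has a generating function proportional to $e_rh_{t-r}$, the product of an elementary and a complete symmetric polynomial. Pieri's rule $e_rh_{t-r}=s_r+s_{r-1}$, with $s_{-1}:=0$, yields
\[
Q_r\le\frac1{d_r}\binom Nr\binom{N+t-r-1}{t-r}\tilde Q_r=\frac{Nt}{(N-r)(t-r)}\,\tilde Q_r\le\varepsilon^{-2}\tilde Q_r .
\]
So it is enough to show that $(X/t,\nu_m)\to(\xi,\nu_{\theta_0,\xi})$ in $\tilde Q_r$-probability.

Counting compositions gives, for $n=\sum_an_a$,
\[
\bE\prod_a\binom{B_a}{n_a}=\gamma_n:=\prod_{l=0}^{n-1}\frac{t-r-l}{N+l}\longrightarrow\xi^n .
\]
These limits are the binomial moments of independent geometric variables of mean $\xi$. Also $F_1,F_2$ become independent Bernoulli variables of mean $\theta_0-\xi$. Thus $m_1,m_2$ become independent with law $\nu_{\theta_0,\xi}$. By exchangeability and Chebyshev's inequality, $\nu_m\to\nu_{\theta_0,\xi}$ in probability.

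Next, $X=\sum_a\binom{B_a}2+\sum_aF_aB_a$ has mean $N\gamma_2+r\gamma_1=t\xi_r+O(1)$. Within each of the two sums the terms have bounded variance. They are non-positively correlated, because $\gamma_4\le\gamma_2^2$, $\gamma_2\le\gamma_1^2$ and $\bE F_1F_2\le(r/N)^2$. So $X$ has variance $O(N)$, and $X/t\to\xi$ in probability.\eop

The next lemma will allow us to dispense with the average over $U$. Norms refer to Haar measure.

\begin{lemma}\label{torus}
\begin{enumerate}
\item Every class function $g\in L^2(U(N))$, $N\ge2$, satisfies
\[\|Tg-\av g\|_2\le\|g\|_2/\sqrt{N+1}.\]
\item $\av{|\tr U^t|^4}=O(N^2)$, uniformly in $t\in\bN$.
\end{enumerate}
\end{lemma}
\pf 1. Expand $g$ into irreducible characters $\chi_V$. As in Prop.~\ref{class}, the $T\chi_V$ are orthogonal with $\|T\chi_V\|_2^2=\dim V^0/\dim V$, where $V^0$ is the zero weight space.

Let $V$ be nontrivial. By Weyl symmetry all $N(N-1)$ roots have the same multiplicity $\omega$ as weights of $V$. No nonzero vector of $V^0$ is annihilated by all $N-1$ simple raising operators, since it would be a highest weight vector of weight zero. Hence $\dim V^0\le(N-1)\omega$, and
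\[
\dim V\ge\dim V^0+N(N-1)\omega\ge(N+1)\dim V^0 .
\]

2. For real $u$, Heine's identity expresses $\av{\exp(u\operatorname{Re}\tr U^t)}$ as the $N\times N$ Toeplitz determinant with the positive symbol $e^{u\cos t\alpha}$. By Hadamard's inequality this is at most the $N$-th power of the mean of the symbol, hence at most $e^{Nu^2/4}$. The imaginary part has the same law as the real part, and the claim follows.\eop

\section{The Asymptotic Results}\label{s7}

We first define the limit variable $R(y)$ for the critical regime. Let $k$ be Poisson distributed with mean $y/2$. Choose $k$ pairs of independent uniform points on an oriented circle of length one. They cut it into $2k$ arcs. Let $\Gamma$ be the $k\times k$ matrix with entries $\Gamma_{ab}:=\frac12\sum e^{yL}$, summed over the arcs leading from pair $a$ to pair $b$, with $L$ the arc length. Set
\[
R(y):=\begin{cases}
\dfrac{\sinh(y/2)}{y/2}&,\ k=0,\\[3mm]
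-\dfrac{2^ke^{-y/2}}y\,\det(1-\Gamma)&,\ k\ge1 .
\end{cases}
\]

\begin{theorem}\label{orbitwise}
Let $t=t(N)$ and $N\to\infty$.
\begin{enumerate}
\item The orbitwise error (\ref{err}) tends to zero if and only if $t=o(\sqrt N)$.
\item If $t^2/N\to y_0\in(0,\infty)$, then for uniformly chosen $i\in[N]^t$ the ratio $W(i)/(tD(i))$ converges in distribution to $R(y_0)$, and
\[
\cE_N(t)\to\bE|R(y_0)-1|\in(0,\infty).
\]
\item If $t\le N$ and $t^2/N\to\infty$, then for large $N$
\[
e^{t^2/(4000N)}\le\cE_N(t)\le3e^{2t^2/N}.
\]
\end{enumerate}
\end{theorem}
\pf We begin with Part 2. By Prop.~\ref{unif} we may replace $D(i)$ by $N^{-t}$. The probability that $i$ has exactly $k$ double sites and no other multiple sites is
\[
\frac{t!}{(t-2k)!\,2^kk!}\,\frac{N!}{(N-t+k)!\,N^t}\longrightarrow e^{-y_0/2}\frac{(y_0/2)^k}{k!}.
\]
These limits sum to one. Given this event, the $k$ disjoint pairs of visiting times are uniformly distributed. After division by $t$ they converge to the pairs of points in the definition of $R$.

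Uniformly in $0\le j\le t$,
\[
\prod_{l=1}^{t-1}\frac N{N-j+l}=\exp\big(yj/t-y/2+o(1)\big).
\]
So for fixed $k$, (\ref{Wc}) and the bound on $\sum_j|c_j|$ give
\[
\frac{N^tW(i)}t=-\frac{2^ke^{-y/2}}y\det\big(1-e^{y/t}P_i\big)+o(1).
\]
By Lemma \ref{links}, $N^tW(i)/t$ thus converges in distribution to $R(y_0)$.

These variables are uniformly integrable. Indeed, by (\ref{point}) they stay bounded on $\{t-\ell\le n\}$ for each $n$, and Prop.~\ref{upper} controls the complement. Hence $\cE_N(t)\to\bE|R(y_0)-1|<\infty$. The limit is positive, since $R(y_0)>1$ on $\{k=0\}$.

Part 3 follows from Props.~\ref{upper} and \ref{lower} and (\ref{mass}), since $\log1.7>1/2$.

For Part 1, suppose first that $y\to0$. By Prop.~\ref{upper}, the orbits with $\ell<t$ contribute at most $2(e^{2y}-1)$ to $\sum_i|W(i)|/t$. They contribute at most $y/2$ to $\sum_iN^{-t}$. If $\ell=t$, then $W(i)=\sum_{r<t}1/f_r$ with $(N-t)^t\le f_r\le(N+t)^t$, so that $N^tW(i)/t\to1$. With Prop.~\ref{unif} we get $\cE_N(t)\to0$.

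If $y\not\to0$, pass to a subsequence along which $y\to y_0\in(0,\infty]$ and $\theta\to\theta_0\in[0,\infty]$. If $\theta_0=0$, then Part 2 or Part 3 applies. If $\theta_0=\infty$, then $\cE_N(t)\ge\sum_iD(i)-N/t\to1$. In the remaining case Thm.~\ref{flat} below, whose proof does not use the present theorem, shows that $X/t$ has different limit distributions under $W/t$ and under $D$. In no case does $\cE_N(t)$ tend to zero.\eop

It remains to say where the form factor lies when $t$ is comparable to $N$.

\begin{theorem}\label{flat}
Let $N\to\infty$ and $t/N\to\theta_0\in(0,\infty)$, and put $I:=[\max(0,\theta_0-1),\theta_0]$.
\begin{enumerate}
\item For all bounded continuous $\psi:[0,\infty)\to\mathbb R$,
\[
\frac1N\sum_iW(i)\,\psi(X/t)\to\int_I\psi(\xi)\,d\xi,
\]
whereas
\[
\frac tN\sum_iD(i)\,\psi(X/t)\to\theta_0\,\psi(\theta_0/2).
\]
\item For all bounded continuous $\phi:[0,\infty)\times\mathcal M\to\mathbb R$, the corresponding resolution of (\ref{graph}) satisfies
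\[
\frac1N\sum_m|a_m(U)|^2\,\phi(X/t,\nu_m)\to\int_I\phi(\xi,\nu_{\theta_0,\xi})\,d\xi
\]
in $L^1$, and hence in probability, with respect to Haar measure.
\end{enumerate}
\end{theorem}
\pf Part 1 follows from Part 2 together with Props.~\ref{class} and \ref{diagX}. For Part 2 we use the notation of Lemma \ref{conc} and set
\[
p:=\tr U^t,\qquad v:=\sum_m\phi[m]\,a_m,\qquad\tilde v:=\sum_{r=0}^{\min(t,N)-1}(-1)^r\phi_r\,s_r .
\]
The expression in question is $T(v\bar p)/N$. By Prop.~\ref{class} and Lemma \ref{conc},
\[
\|v-\tilde v\|_2^2=\sum_{r,m}Q_r(m)\,|\phi[m]-\phi_r|^2=o(N).
\]
As $\|p\|_2\le\sqrt N$ and $T$ is a contraction on $L^1$, we may replace $v\bar p/N$ by the class function $g:=\tilde v\bar p/N$. Its mean $\frac1N\sum_r\phi_r$ is a Riemann sum which converges to the asserted integral. So we only need to show that $\|Tg-\av g\|_1\to0$.

Write $g=g'+g''$, where $g'$ equals $g$ on $\{|p|\le N^{3/4}\}$ and vanishes elsewhere. Both are class functions. Since $\|\tilde v\|_2=O(\sqrt N)$, we have $\|g'\|_2=O(N^{1/4})$. The two parts of Lemma \ref{torus} now give
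\[
\|Tg'-\av{g'}\|_2=O(N^{-1/4}),\qquad
\|g''\|_1\le N^{-7/4}\|\tilde v\|_2\|p\|_4^2=O(N^{-1/4}).
\]
\eop

\begin{remarks}\label{last}
\begin{enumerate}
\item For $\theta_0\le1$ the diagonal approximation places the correct mass $|I|$ at the midpoint of $I$. For $\theta_0>1$ the interval stops growing, because a site holds at most one fermion and so $\theta_0-\xi\le1$. For $\theta_0>2$ the diagonal value $\theta_0/2$ lies outside $I$.
\item Take $\psi(\xi)=e^{-2u\xi}$ and $\theta_0\le1$. The quotient of the two limits in Thm.~\ref{flat}, Part 1, is then $\sinh(u\theta_0)/(u\theta_0)$. The same factor relates the parametric form factor of the unitary class to its diagonal part \cite[Eqs.~(2.14), (2.18)]{Na}. This agrees with universality of parametric correlations \cite{SA}, since by the proof of Prop.~\ref{diagX} such a test function amounts to a random diagonal perturbation of $U$.
\item Part 3 of Thm.~\ref{orbitwise} concerns a sum over orbits. We have not determined its sharp exponential rate, nor the size of $W(i)$ for a typical orbit when $t\gg\sqrt N$. By (\ref{intro}), the latter is a question about the characteristic polynomial of the random matrix $P_i$.
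\end{enumerate}
\end{remarks}

\end{document}
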